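# ONE CHANGE OF DEPTH MAKES WEIGHT DECAY A MINIMAX-OPTIMAL PRUNER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deep gating prunes a network while it trains. The scale of every neuron, channel or head is a product of $D$ factors, and weight decay sends some of these products to zero. A deletion at $D=2$ is known to satisfy a first-order optimality condition, and a deletion at $D\ge3$ is known to be stable regardless of the data. Neither fact says how accurate the remaining network is for its size. We answer this for least-squares pruning of a layer with arbitrary fixed features. Train at depth two, change once to any depth $D\ge3$, and then double the weight decay each time training settles. For almost every initialization, gradient flow under this schedule converges to a minimax-optimal layer: with fewer than $4k$ cells it matches, up to a factor $O(\sqrt D)$, the worst-case error of exhaustive search over $k$ cells. This holds for every activation function, data distribution and initial width, with no incoherence assumption. A discrete version takes polynomially many steps. Without the depth-two stage, the deep stage or the growing penalty, the error can stay above $1/3$ however many cells are allowed. Alternating the two depths gives nested layers that are optimal at all widths, and an approximate Carathéodory theorem that is sharp for every dictionary in a Hilbert space.

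## 1 INTRODUCTION

A structured pruner is judged by how many neurons, channels or heads it keeps and by how much accuracy it loses. One attractive way to prune is to let the optimizer decide. If the scale of each such *cell* is a product of $D$ factors, weight decay on the factors acts as an $\ell_{2/D}$ penalty on the scale, and cells vanish during ordinary training (Hoff, 2017; Ziyin & Wang, 2023; Kolb et al., 2025).

Anonymous (2027) showed that the geometry of a deleted cell changes between $D=2$ and $D=3$. At depth two, gradient descent leaves a cell at zero only if the cell passes the lasso optimality test, which that work calls its *certificate*. At greater depth every zero is a trap. Their method, Certified Progressive Gating, therefore trains at depth two, rewrites the network exactly at a greater depth, and continues training. Their theory describes single deleted cells. It bounds neither the width nor the error of the result, and the benefit of combining the depths is supported by experiments.

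A general guarantee looks unlikely at first. The zero network is a local minimum of the deep objective, and deep deletions cannot be undone. The cells of a wide layer are also strongly correlated, so the usual assumptions of sparse recovery fail.

We obtain a guarantee by studying the cells that are *kept*. At depth two, all survivors have the same correlation with the residual. On those cells the $\ell_1$ norm of the weights is then a linear function of the layer's output, so later training cannot inflate it without losing accuracy. At depth three or more, small survivors that nearly cancel one another create negative curvature, so training cannot stop while many of them remain. The trap keeps all other cells from returning. Together these facts give the optimal trade-off between width and error.

**Our contributions.** *First*, we prove that progressive gating with a doubling penalty is minimax optimal for every dictionary of features (Theorem 1), and that a discrete version needs polynomially many steps (Theorem 2). *Second*, we prove that depth two alone fails, that progressive schedules without depth two fail, and that the two-stage schedule with a constant deep penalty fails (Theorem 3). *Third*, we show that alternating the depths prunes optimally at all widths in one run, with outputs whose $\ell_1$ norms never increase (Theorem 4).

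## 2 RELATED WORK

**Sparse approximation.** Maurey's sampling argument approximates a convex combination of unit vectors by $k$ terms with error $k^{-1/2}$ (Pisier, 1981). Faster rates are known for compact or smooth dictionaries (Makovoz, 1996; Siegel & Xu, 2024) and through repeated halving (Matoušek, 1996; Reis & Rothvoss, 2022). Our sum over phases follows the pattern of those halving arguments. The closest general algorithmic result is that of Li & Siegel (2024), who bound the error of the orthogonal greedy algorithm by the entropy numbers of the dictionary's convex hull. That algorithm adds cells one at a time, and its iterates can have unbounded $\ell_1$ norm (Siegel & Xu, 2022). Ye et al. (2020) analyze forward selection as a pruning method.

**Concave penalties.** Chen et al. (2010) use second-order conditions to bound the nonzero entries of $\ell_q$ local minimizers from below. Lemma 2 extends their argument from one cell to $k$ cells. Pieper & Petrosyan (2022) prove finite width and an error bound for concave penalties with finite slope at zero. They point out that local minimality gives no error bound when $q<1$. Non-convex descent from a lasso solution has been analyzed under restricted eigenvalue conditions (Zhang, 2010; Fan et al., 2014). Growing the penalty is an established pruning heuristic (Wang et al., 2021).

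*Our position.* The order of the depths, the exact change of depth, the certificate and the trap come from Anonymous (2027). To our knowledge, no earlier work shows that gradient training with weight decay attains the minimax pruning error for every dictionary, or separates the depth schedules by their worst-case error.

## 3 PROGRESSIVE GATING AND THE GEOMETRY OF THE KEPT CELLS

### 3.1 Setup: gated layers and the minimax benchmark

A *dictionary* $\mathbb D=-\mathbb D$ is a subset of the unit ball of a real Hilbert space $\mathcal H$. A *layer* consists of cells $\phi_1,\dots,\phi_N\in\mathbb D$ and weights $w\in[0,\infty)^N$, with signs absorbed into the cells. Its output is $\Phi w=\sum_iw_i\phi_i$. Given a target $f\in\mathcal H$, write

$$L(w)=\tfrac12\|\Phi w-f\|^2,\qquad g=\nabla L(w),\qquad H=\Phi^*\Phi .$$

For example, $\mathcal H$ can be the space of square-integrable vector-valued functions of the data, and $\phi_i$ the normalized contribution of one neuron or head inside a deep network. The target is then the dense layer's output $\Phi w^*$. We normalize $\|w^*\|_1\le1$. For a layer of norm $B$, all errors are multiplied by $B$. The cells are fixed and only their scales are trained.

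At depth $D$, each $w_i$ is a product of $D$ factors, and the objective is $L$ plus $\lambda/D$ times the sum of the squared factors. We start the factors of cell $i$ at a common value $m_i>0$, and training keeps them equal. With $q=2/D$ and $w_i=m_i^D$, the objective is

$$G(m)=L(w)+\lambda\|m\|_2^2=L(w)+\lambda\sum_iw_i^q=:F_{D,\lambda}(w).$$

Let $\gamma_i=-Dw_i^{1-q}g_i/(2\lambda)$ be the ratio of the pull of the data on cell $i$ to the pull of weight decay. At depth two, $\gamma_i=-g_i/\lambda$. With $T=\operatorname{diag}(Dm_i^{D-1})$, differentiation gives

$$\partial_iG=2\lambda m_i(1-\gamma_i),\qquad \nabla^2G=THT+2\lambda\operatorname{diag}\big(1-(D-1)\gamma_i\big).\tag{1}$$

Gradient flow on the factors is $\dot m=-\nabla G/D$, or equivalently

$$\dot w_i=-Dw_i^{2-q}g_i-2\lambda w_i=-2\lambda w_i(1-\gamma_i).\tag{2}$$

The *re-lift* to another depth $D'$ keeps $w$ and sets $m_i=w_i^{1/D'}$. A *schedule* is a choice of $D$ and $\lambda$ as functions of time in (2).

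Finding the best $k$ cells of a given layer is NP-hard (Natarajan, 1995), and conditional hardness persists when extra cells are allowed (Lin et al., 2026). We therefore compare with the worst-case error of exhaustive search,

$$\mathcal E_k(\mathbb D)=\sup_{\substack{N,\ \phi_i\in\mathbb D\\ w^*\ge0,\ \|w^*\|_1\le1}}\ \ \inf_{\substack{w\in\mathbb R^N\\ |\operatorname{supp}w|\le k}}\|\Phi w-\Phi w^*\| .$$

No method that selects and reweights $k$ cells can guarantee less. The quantity that governs this error is

$$\sigma_k=\sup_{\phi_1,\dots,\phi_k\in\mathbb D}\ \min_{\|\xi\|_2=1}\Big\|\sum_{i=1}^k\xi_i\phi_i\Big\|,\qquad \delta_k=\frac{\sigma_k}{\sqrt k}.\tag{3}$$

Thus $\sigma_k$ is small when any $k$ cells nearly cancel. Let $\operatorname{ent}_k$ be the infimum of the radii at which $2^k$ balls cover the convex hull of $\mathbb D$.

**Proposition 1 (The benchmark).** *For every dictionary and every $k\ge1$,*

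$$\mathcal E_k(\mathbb D)\ge\delta_{2k}/\sqrt2,\qquad \delta_k\le\min\{k^{-1/2},\,2\operatorname{ent}_k\}.$$

### 3.2 The main result: one change of depth is enough

Fix a depth $D\ge3$, a tolerance $0<\varepsilon\le1$ and a number $R\ge1$. With $q=2/D$, set

$$\lambda_\circ=\frac{\varepsilon^2}8,\qquad \lambda_j=\frac{2^j\varepsilon^2}{64\,N^{1-q}R^q}\quad(j\ge0),\qquad \mu=\Big(\frac{\lambda_0}{DN}\Big)^{D}.\tag{4}$$

**Definition 1 (Live cells and settled points).** *A cell is* live *if $w_i>\mu$. A point is* settled *for the current depth and penalty $\lambda$ if $|\gamma_i-1|\le1/8$ for every live cell, and the principal submatrix of $\nabla^2G$ on the live cells is $\succeq-\frac\lambda2I$.*

**Algorithm 1 (Progressive gating with a ramp).** Take $R=14$ in (4).

1. **Decide.** Train at $(2,\lambda_\circ)$ until the first integer time at which the point is settled and $F_{2,\lambda_\circ}\le2\lambda_\circ$. Call this point $\hat w$.
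2. **Re-lift** to depth $D$ and set $j=0$.
3. **Compress.** Train at $(D,\lambda_j)$ until the first integer time at which the point is settled. Call this point $w^j$.
4. **Double.** If $j<\log_2N$ and $F_{D,\lambda_{j+1}}(w^j)\le\varepsilon^2/2$, increase $j$ by one and return to step 3. Otherwise keep training at $(D,\lambda_j)$.

We call steps 2–4 the *ramp*. The level $\mu$ only determines when the schedule advances, and no weight is thresholded. The algorithm does not need to know $k$ or $\delta_k$.

**Theorem 1 (Minimax-optimal pruning).** *Suppose $\|\Phi w^*-f\|<\varepsilon/2$ for some $w^*\ge0$ with $\|w^*\|_1\le1$. For almost every initialization in $(0,\infty)^N$, gradient flow under Algorithm 1 converges to a point $w^\infty$ with*

$$\|\Phi w^\infty-f\|\le\varepsilon,\qquad\|w^\infty\|_1\le14,$$

*and*

$$|\operatorname{supp}w^\infty|<2k\quad\text{for every $k$ with}\quad200\sqrt D\,\delta_k\le\varepsilon.$$

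*In particular, $w^\infty$ has fewer than $4k$ nonzero cells whenever $300\sqrt D\,\mathcal E_k(\mathbb D)\le\varepsilon$.*

The initial width $N$ appears in none of these bounds. One may also take $\mathbb D=\{\pm\phi_i\}$, so the guarantee adapts to the redundancy of the particular layer. We have not optimized the constants.

**Theorem 2 (Polynomially many steps).** *Fix $D\ge3$ and start at $w^*$. There is a deterministic discrete version of Algorithm 1 that stops after $\operatorname{poly}(N,1/\varepsilon)$ steps, each a gradient step or a step along a direction of negative curvature. After the cells that are not live are set to zero, its output satisfies the bounds of Theorem 1.*

### 3.3 The mechanism: what each depth says about its survivors

**Lemma 1 (Depth two controls the norm).** *Let $\hat w$ be the point produced by step 1, and let $A$ be its set of live cells. Every $w\ge0$ with $\|\Phi w-f\|\le\varepsilon$ and no live cell outside $A$ satisfies $\|w\|_1\le14$.*

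The lemma covers all accurate weights on the selected cells, however far they are from $\hat w$. The deep objective gives no comparable control, because an $\ell_q$ penalty favors a few large weights over many small ones.

**Lemma 2 (Greater depth controls the count).** *Let $w$ be settled at depth $D\ge3$ with penalty $\lambda>0$. If $\tau>0$ and $\lambda\ge3D\sigma_k^2\tau^{2-q}$, then fewer than $k$ live cells have $w_i<\tau$.*

The role of depth is visible in (1). At a stationary survivor $\gamma_i=1$, so the diagonal term equals $-2\lambda(D-2)$. It vanishes at depth two. At greater depth it must be offset by $THT$, and small cells that nearly cancel cannot offset it.

**Proposition 2 (The ramp).** *Start the ramp, with parameters $\varepsilon$ and $R$, at a positive point $\hat w$ with $L(\hat w)\le\varepsilon^2/4$ and live set $A$. Assume that*

$$w\ge0,\quad\|\Phi w-f\|\le\varepsilon,\quad w_i\le\mu\ \ (i\notin A)\qquad\Longrightarrow\qquad\|w\|_1\le R.\tag{5}$$

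*If every phase settles, the limit has error at most $\varepsilon$ and $\ell_1$ norm at most $R$. It has fewer than $2k$ nonzero cells for every $k$ with $14R\sqrt D\,\delta_k\le\varepsilon$.*

Each doubling raises the objective by the current value of the penalty term. The norm bound and Lemma 2 bound these increases by a geometric series whose sum does not depend on $N$.

### 3.4 Necessity: three kinds of schedule that fail

In the next theorem a penalty schedule is any locally integrable $\lambda(t)\ge0$. It may depend on the layer and on the initialization.

**Theorem 3 (No ingredient can be dropped).** *Let $k\ge1$ and $D\ge3$, and consider one of the following classes of schedules.*

*(a) Depth two throughout, with any penalty schedule.*

*(b) A depth that starts at three or more, never decreases and changes finitely often, with any penalty schedule.*

*(c) Depth two with any penalty schedule, run for a finite time or to a limit, followed by depth $D$ with any constant penalty.*

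*For each class there is a layer with $f=\Phi w^*$, $w^*>0$ and $\|w^*\|_1\le1$ that has the following property. For every initialization with $w_i^*/2\le w_i(0)\le2w_i^*$ and every schedule in the class, each accumulation point of (2) with at most $k$ nonzero cells has error at least $1/3$.*

On these same layers, and from almost all of these initializations, Algorithm 1 reaches error $O(\sqrt{D/k})$ with at most $k$ cells. Class (b) contains every fixed deep gating and the $3\to4$ control of Anonymous (2027). Class (c) contains the schedule proposed there. Their order of depths is therefore justified, but a worst-case guarantee requires the deep penalty to vary.

### 3.5 Alternating depths: all widths in one run

Iterating Theorem 1 could multiply the norm by $14$ each time. We avoid this by letting the deep stage fit the output of the depth-two stage.

**Algorithm 2 (Alternating depths).** Let $u^0=w^*$, choose $\varepsilon_1>0$, and put $\varepsilon_n=2^{n-1}\varepsilon_1$. In round $n$, set $u^n=0$ if $\|\Phi u^{n-1}\|\le\varepsilon_n$. Otherwise:

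1. **Decide.** On the support of $u^{n-1}$, train at depth two to the limit $\hat w$, with target $\Phi u^{n-1}$. Choose the penalty so that the residual has norm $\varepsilon_n$.
2. **Compress.** On the support of $\hat w$, run the ramp with target $\Phi\hat w$, tolerance $\varepsilon_n$ and $R=1$. Draw its starting point from a density on positive points of loss at most $\varepsilon_n^2/4$. Let $u^n$ be the limit.

**Theorem 4 (Nested optimal layers).** *Let $f=\Phi w^*$ with $w^*\ge0$ and $\|w^*\|_1\le1$. Almost surely, the supports of the $u^n$ are nested and $\|u^n\|_1$ is non-increasing. For every $k$, some $u^n$ has fewer than $2k$ nonzero cells and*

$$\|\Phi u^n-f\|\le\max\{4\varepsilon_1,\ 112\sqrt D\,\delta_k\}.$$

**Corollary 1 (A sharp approximate Carathéodory theorem).** *For every dictionary and every $k\ge1$,*

$$\delta_{4k}/\sqrt2\ \le\ \mathcal E_{2k}(\mathbb D)\ \le\ 49\,\delta_k .$$

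*The upper bound holds even if the approximating weights must satisfy $w\ge0$ and $\|w\|_1\le1$.*

## 4 HOW THE GUARANTEE COMPARES

Table 1: **Worst-case guarantees with $O(k)$ cells**, for a layer of $\ell_1$ norm one and fixed $D$.

| Method | Error | $\ell_1$ norm of the output |
|---|---|---|
| Sampling (Pisier, 1981) | $k^{-1/2}$ | at most $1$ |
| Orthogonal greedy (Li & Siegel, 2024) | $O(\operatorname{ent}_k)$ | can be unbounded |
| Schedules of Theorem 3 | can be $1/3$ or more | — |
| Algorithm 1 | $O(\delta_k)$ | at most $14$ |
| Algorithm 2, all $k$ at once | $O(\delta_k+\varepsilon_1)$ | at most $1$ |

By Proposition 1, the new bound implies the first two up to constants. It can be much smaller than both. Let $e_0,e_1,\dots$ be orthonormal, let $k\ge2$, and take the cells $\pm\frac12(e_0+k^{-1/2}e_j)$ for $1\le j\le4^k$. Any two cells have a unit combination of norm at most $\frac12k^{-1/2}$, so $\delta_k\le1/(2k)$. The dictionary contains $4^k$ points at mutual distance $(2k)^{-1/2}$, so $\operatorname{ent}_k\ge(8k)^{-1/2}$.

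For ReLU networks the optimal rate is already known, and Theorem 1 shows that gradient flow attains it. Fix integers $d\ge2$ and $s\ge1$. Let $\mathbb D$ consist of the functions $\pm c\max(0,a\cdot x+b)^s$ in $L^2$ of the unit ball of $\mathbb R^d$, with $\|a\|_2=1$, $|b|\le2$ and a normalizing constant $c$. Siegel & Xu (2024) prove that $\operatorname{ent}_k\asymp k^{-1/2-(2s+1)/(2d)}$. They also show that networks of bounded outer $\ell_1$ norm cannot achieve a better approximation exponent, even with freely chosen hidden weights.

**Corollary 2 (Optimal ReLU networks from random initialization).** *Let $f$ lie in the closed convex hull of this dictionary, and let $0<\varepsilon\le1$. Draw $N$ neurons independently from a distribution of full support on $\mathbb D$, and draw their scales from a density on $(0,\infty)^N$. With probability tending to one as $N\to\infty$, Algorithm 1 converges to a network with error at most $\varepsilon$ and*

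$$O_{d,s,D}\big(\varepsilon^{-2d/(d+2s+1)}\big)$$

*neurons.*

## 5 CONCLUSION

Depth two selects cells on which accuracy bounds the $\ell_1$ norm. A greater depth removes redundancy among those cells and keeps the others from returning. With a doubling penalty, the combination attains the minimax pruning error for every dictionary, up to constant factors in width and error. No fixed depth does so.

The results concern the squared loss, one layer with fixed features, and exact gradients. The polynomial in Theorem 2 has high degree. It remains open whether a similar guarantee holds under minibatch noise, or when the features keep training during the deep stage.

## A FULL PROOFS

We use two published results on dynamics.

- A bounded trajectory of the gradient flow of a real-analytic function converges to a critical point (Łojasiewicz, 1984).
- Let a $C^1$ map of $\mathbb R^N$ to itself have an everywhere invertible Jacobian. The points whose orbits converge to a fixed point with a Jacobian eigenvalue of modulus greater than one form a null set (Lee et al., 2019, Theorem 2).

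Since $\lambda_0\le\varepsilon^2/64$ and $D\ge3$, the choice of $\mu$ in (4) gives

$$\mu^{1-q}\le\lambda_0/D,\qquad N\mu^q\le1,\qquad N\mu\le\varepsilon^2/192 .\tag{6}$$

### A.1 Proof of Proposition 1

Take $2k$ cells for which the minimum in (3) equals $\sigma$, and give each the weight $w_i^*=1/(2k)$. A vector $w$ with at most $k$ nonzero entries has $\|w-w^*\|_2\ge1/(2\sqrt k)$. Its error is therefore at least $\sigma/(2\sqrt k)$. Taking the supremum gives $\mathcal E_k\ge\delta_{2k}/\sqrt2$.

Choosing a coordinate vector for $\xi$ shows that $\sigma_k\le1$. Finally, take $k$ cells for which the minimum in (3) equals $\sigma>0$. If $\|\Phi\xi\|\le\sigma/\sqrt k$, then $\|\xi\|_1\le\sqrt k\|\xi\|_2\le1$. The convex hull of $\mathbb D$ thus contains a $k$-dimensional ball of radius $\sigma/\sqrt k$. By comparing $k$-dimensional volumes, $2^k$ balls that cover it must have radius at least $\sigma/(2\sqrt k)$. ■

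### A.2 Proof of Lemma 1

Let $\rho=f-\Phi\hat w$. From $F_{2,\lambda_\circ}(\hat w)\le2\lambda_\circ=\varepsilon^2/4$ we get $\|\rho\|\le\varepsilon/\sqrt2$ and $\|\hat w\|_1\le2$.

For $i\in A$ we have $\langle\rho,\phi_i\rangle=\lambda_\circ\gamma_i\in[\frac78\lambda_\circ,\frac98\lambda_\circ]$. For $i\notin A$ we have $|w_i-\hat w_i|\le\mu$ and $|\langle\rho,\phi_i\rangle|\le1$. Hence

$$\lambda_\circ\Big(\frac78\sum_{i\in A}w_i-\frac94\Big)-N\mu\ \le\ \langle\rho,\Phi(w-\hat w)\rangle\ \le\ \|\rho\|(\varepsilon+\|\rho\|)\ \le\ (4\sqrt2+4)\lambda_\circ .$$

By (6), $N\mu\le\lambda_\circ/24$. Since $4\sqrt2+4+\frac94+\frac1{24}<12$, we obtain $\sum_{i\in A}w_i<96/7$. The other cells add at most $1/192$, so $\|w\|_1<14$. ■

### A.3 Proof of Lemma 2

On the live cells, (1) and Definition 1 give

$$THT\succeq\lambda\Big(\frac74(D-1)-2-\frac12\Big)I=\frac{7D-17}4\,\lambda I\succeq\frac{D\lambda}3I,$$

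where the last step uses $D\ge3$.

Suppose $k$ live cells have $w_i<\tau$. By (3), some unit vector $\xi$ supported on them has $\|\Phi\xi\|\le\sigma_k$. Put $z_i=\xi_i/T_{ii}$ on these cells and $z_i=0$ elsewhere. Since $T_{ii}^2=D^2w_i^{2-q}<D^2\tau^{2-q}$,

$$\sigma_k^2\ge z^\top THTz\ge\frac{D\lambda}3\|z\|_2^2>\frac{\lambda}{3D\tau^{2-q}} .$$

This contradicts the assumption on $\lambda$. ■

### A.4 Proof of Proposition 2

Write $P(w)=\sum_iw_i^q$ and $F_j=L+\lambda_jP$.

*The objective stays small.* By (5), $\|\hat w\|_1\le R$. Hölder's inequality gives $P(\hat w)\le N^{1-q}R^q$, so

$$F_0(\hat w)\le\frac{\varepsilon^2}4+\frac{\varepsilon^2}{64}=\frac{17}{64}\varepsilon^2.\tag{7}$$

The objective does not increase within a phase, and step 4 checks each doubling. The current objective is therefore at most $\varepsilon^2/2$ throughout the ramp. In particular $|g_i|\le\|\Phi w-f\|\le\varepsilon\le1$.

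*The trap.* If $w_i\le\mu$, then (6) gives

$$|\gamma_i|\le\frac{D\mu^{1-q}}{2\lambda_0}\le\frac12.\tag{8}$$

By (2), $\dot w_i\le-\lambda_0w_i$. A cell that is not live therefore never becomes live, and its weight tends to zero. So (5) applies at all times, and $\|w\|_1\le R$ throughout. The final phase converges because $G$ is a coercive polynomial. This proves the bounds on the error and the norm.

*The ramp goes far enough.* Fix $k$ with $14R\sqrt D\,\delta_k\le\varepsilon$. The claim is trivial for $k>N$, so let $k\le N$. Define

$$J=\Big\lceil(1-q)\log_2\frac Nk\Big\rceil,\qquad\tau_j=\frac Rk\,2^{-(J-j)/(2-q)}\quad(0\le j\le J).$$

The ratio $\kappa=\lambda_j/\tau_j^{2-q}$ does not depend on $j$. By (4),

$$\frac{\varepsilon^2k}{64R^2}\le\kappa\le\frac{\varepsilon^2k}{32R^2},\qquad\lambda_J\le\frac{\varepsilon^2}{32}.$$

Since $14^2\ge3\cdot64$, we have $\kappa\ge3D\sigma_k^2$. Lemma 2 thus applies to $w^j$ with $\tau=\tau_j$, for each phase $j\le J$ that is executed.

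Split the cells of $w^j$ into those that are not live, the live ones below $\tau_j$, and the rest. Using (6) and $k\tau_j\le R$,

$$\lambda_jP(w^j)\le\lambda_j\big(N\mu^q+k\tau_j^q+\tau_j^{q-1}R\big)\le\lambda_j+2\kappa R\tau_j\le\lambda_j+\frac{\varepsilon^2}{16}\,2^{-(J-j)/2}.$$

We also have $F_{j+1}(w^j)=F_j(w^j)+\lambda_jP(w^j)$. Descent within each phase and (7) now give, for every executed phase $j<J$,

$$F_{j+1}(w^j)\le F_0(\hat w)+\sum_{l=0}^j\lambda_lP(w^l)\le\frac{17}{64}\varepsilon^2+\lambda_J+\frac{\varepsilon^2}{16(\sqrt2-1)}<\frac{29}{64}\varepsilon^2 .$$

Moreover, $j<J$ implies $j<\log_2N$. Both tests in step 4 pass, so phase $J$ is reached.

*The count.* At $w^J$, fewer than $k$ live cells lie below $\tau_J=R/k$. At most $k$ cells have weight at least $R/k$, because $\|w^J\|_1\le R$. All remaining cells are not live and tend to zero. ■

### A.5 Proof of Theorem 1

**Lemma 3 (Phases settle).** *Fix a depth $D\ge2$, a penalty $\lambda>0$ and a level $\mu>0$. From a positive initialization the flow stays positive and converges. For almost every such initialization, the point is settled at all sufficiently large times. At depth two, for every positive initialization, the limit $\bar w$ minimizes $F_{2,\lambda}$ over $w\ge0$, and $\rho=f-\Phi\bar w$ satisfies*

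$$\langle\rho,\phi_i\rangle\le\lambda\ \text{ for all }i,\qquad\langle\rho,\phi_i\rangle=\lambda\ \text{ if }\bar w_i>0.\tag{9}$$

*Proof.* The hyperplanes $m_i=0$ are invariant by (1), so positivity is preserved. Since $G$ is a coercive polynomial, the flow is bounded and converges to a critical point.

The time-one map of the flow has an invertible Jacobian, which equals $\exp(-\nabla^2G/D)$ at a critical point. By the theorem of Lee et al., the limit has $\nabla^2G\succeq0$ for almost every initialization. Along such a trajectory, cells that tend to zero eventually stop being live, the other cells have $\gamma_i\to1$, and eventually $\nabla^2G\succeq-\frac\lambda2I$. The point is then settled.

At depth two, stationarity gives the equality in (9). Suppose $\bar w_i=0$ and $\langle\rho,\phi_i\rangle>\lambda$. By (2), the positive function $w_i(t)$ would eventually increase, so it could not tend to zero. This proves (9), which is the optimality condition of the convex problem. □

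The inequality in (9) is the certificate of Anonymous (2027), specialized to non-negative weights.

We now prove the theorem. The starting point of each phase is the image of $w(0)$ under a composition of flow maps of integer duration. There are countably many such compositions. Each is a local diffeomorphism of $(0,\infty)^N$, so the preimage of a null set under it is null. For almost every $w(0)$, every phase therefore starts outside its exceptional set in Lemma 3.

The minimum of $F_{2,\lambda_\circ}$ is at most $L(w^*)+\lambda_\circ<2\lambda_\circ$. Hence step 1 ends, with $L(\hat w)\le\varepsilon^2/4$. Lemma 1 gives (5) with $R=14$. Proposition 2 gives the stated bounds, since $14\cdot14\le200$.

Finally, if $\varepsilon\ge300\sqrt D\,\mathcal E_k$, Proposition 1 gives $\varepsilon\ge200\sqrt D\,\delta_{2k}$. Apply the bound on the support with $2k$ in place of $k$. ■

### A.6 Proof of Theorem 2

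We use the standard combination of gradient and curvature steps (see Curtis & Robinson, 2019), and test after every step whether the point is settled.

Every phase has $\lambda_0\le\lambda\le2N$. As long as $G\le1/2$, we have $\|m\|_2\le\lambda_0^{-1/2}$. Let $\Lambda\ge1$ bound the operator norms of $\nabla^2G$ and $\nabla^3G$, for all phases, on the ball of radius $2\lambda_0^{-1/2}$. Since $\|\phi_i\|\le1$, $\|f\|\le2$ and $G$ has degree at most $2D$, we may take $\Lambda=\operatorname{poly}(N,1/\varepsilon)$. Put $\nu=\sqrt\mu$. At either depth a live cell has $m_i>\nu$.

At a point that is not settled, take one of the following two steps.

*Gradient step.* If some live cell has $|\gamma_i-1|>1/8$, then $\|\nabla G\|_2\ge\lambda_0\nu/4$ by (1). Replace $m$ by $m-\nabla G/(2\Lambda)$. Since $\partial_iG$ vanishes at $m_i=0$, we have $|\partial_iG|\le\Lambda m_i$. Each coordinate is thus multiplied by a number in $[\frac12,\frac32]$, and the step stays in the ball. By Taylor's theorem, $G$ decreases by at least

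$$\frac{\|\nabla G\|_2^2}{4\Lambda}\ge\frac{\lambda_0^2\nu^2}{64\Lambda}.$$

*Curvature step.* Otherwise an eigenvector of the live submatrix gives a unit vector $z$, supported on the live cells, with $z^\top\nabla^2Gz<-\lambda/2$. Choose its sign so that $\langle\nabla G,z\rangle\le0$. Replace $m$ by $m+hz$, where $h=\lambda_0\nu/\Lambda\le\nu$. The live coordinates stay positive, the step stays in the ball, and $G$ decreases by at least

$$\frac{\lambda h^2}4-\frac{\Lambda h^3}6\ge\frac{\lambda_0h^2}{12}.$$

Both decreases are inverse polynomial, and $G\ge0$. A phase that starts with $G\le1/2$ therefore settles after polynomially many steps. The first phase starts with $F_{2,\lambda_\circ}(w^*)<2\lambda_\circ$. The deep phases start with $G\le\varepsilon^2/2$, by Lemma 1, (7) and step 4. There are at most $\lceil\log_2N\rceil+2$ phases. We stop when step 4 declines to double.

The bounds on the error, the norm and the number of live cells in Appendix A.4 use only three facts about the dynamics:

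- The objective does not increase within a phase.
- Each $w^j$ is settled.
- A cell that is not live does not grow during the ramp.

We have proved the first two. The third holds because a gradient step does not increase such a cell, by (1) and (8), and a curvature step does not move it.

Finally, set the cells that are not live to zero one at a time. By (6), each removal changes the objective by at most

$$w_i+\tfrac12w_i^2-\lambda w_i^q\le w_i^q(2\mu^{1-q}-\lambda_0)\le0.$$

The error therefore remains at most $\varepsilon$. ■

### A.7 Proof of Theorem 3

In both layers below the weights stay bounded, so (2) has a solution for all time. Indeed, $\dot L\le-2\lambda\langle\Phi w-f,\Phi w\rangle\le0$ whenever $\|\Phi w-f\|\ge\|f\|$, which bounds $\Phi w$. The cells are nonzero and have non-negative inner products, so this bounds $w$.

At a depth $D\ge3$, put $r=1-2/D\in[\frac13,1)$ and $y_i=w_i^{-r}$. This change of variables is familiar from diagonal networks (Woodworth et al., 2020). Equation (2) becomes

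$$\dot y_i=r(Dg_i+2\lambda y_i).\tag{10}$$

**The layer for (a) and (c).** Let $M=k+1$, and let $u,e_0,\dots,e_M$ be orthonormal. The layer has two clusters.

- The first consists of $N_0$ copies of $u$, indexed by $a$, with $w_a^*=1/(3N_0)$. The number $N_0$ is chosen in part (c).
- The second consists of the cells $\phi_j=(e_0+e_j)/\sqrt2$ for $1\le j\le M$, with $w_j^*=b:=2/(3(M+1))$.

Then $\|w^*\|_1\le1$. The clusters are orthogonal, and their contributions to $f$ have squared norms $1/9$ and $2M/(9(M+1))\ge1/9$. Losing either cluster entirely gives error at least $1/3$.

**Part (a).** Within the second cluster $g_j-g_l=(w_j-w_l)/2$. At depth two this gives

$$\frac d{dt}\log\frac{w_j}{w_l}=-(w_j-w_l).$$

The ratios $w_j/w_l$ therefore stay in $[\frac14,4]$. An accumulation point with at most $k$ nonzero cells has a zero in this cluster, so the whole cluster is zero.

**Part (c).** We first locate the point at which the depth changes. Put

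$$x_0=3\sum_aw_a,\qquad x_j=\frac{w_j}b,\qquad\bar x_j=\frac{x_j+\sum_{l=1}^Mx_l}{M+1}.$$

Then $g_a=(x_0-1)/3$ and $g_j=(\bar x_j-1)/3$. During the depth-two stage, part (a) gives $x_j/4\le\bar x_j\le4x_j$, and (2) gives

$$\frac d{dt}\log\frac{x_0}{x_j}=-\frac23(x_0-\bar x_j).$$

So $x_0/x_j$ decreases whenever it exceeds $4$. Likewise $x_0$ decreases whenever it exceeds $1$, and $x_j$ decreases whenever it exceeds $4$. The ratios between copies of $u$ are constant and lie in $[\frac14,4]$. Let $\theta$ be the value of $x_0$ at the change of depth. At that point

$$\theta\le2,\qquad w_a\le\frac{4\theta}{3N_0},\qquad\frac{b\theta}4\le w_j\le4b.$$

If $\theta=0$, the first cluster is already lost. Assume $\theta>0$, and let $\lambda$ be the constant deep penalty.

*Large penalty.* Suppose $\lambda>D(4\theta/(3N_0))^r$. Then $\lambda y_a>D$ initially. Since $g_a\ge-1/3$, equation (10) gives $y_a\to\infty$ for every $a$. The first cluster is lost.

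*Small penalty.* Suppose $\lambda\le D(4\theta/(3N_0))^r$. Define

$$V=\sum_{j=1}^M\Big(by_j+\frac rqw_j^q\Big),\qquad Q=\frac12\Big\|\sum_{j=1}^M(w_j-b)\phi_j\Big\|^2\ge\frac14\sum_{j=1}^M(w_j-b)^2 .$$

We have $\sum_j(b-w_j)g_j=-2Q$, so (10) gives

$$\dot V=\sum_j(b-w_j)\dot y_j\le2r(\lambda V-DQ).$$

On the box $[b\theta/4,4b]^M$ we have $V\le K\theta^{-r}$, where $K$ depends only on $M$ and $D$. Outside this box some $w_j$ differs from $b$ by at least $b/2$, so $Q\ge b^2/16$.

Choose $N_0$ so large that $2K(4/(3N_0))^r<b^2/16$. Then $\dot V<0$ whenever $K\theta^{-r}<V\le2K\theta^{-r}$. The deep stage starts in the box, so $V\le K\theta^{-r}$ at all times. Every $y_j$ is thus bounded, and every accumulation point has at least $M>k$ nonzero cells.

**Part (b).** Let $M=2k$ and $N_0>4M^4$. Take the cells $\phi_j=e_j/\sqrt M$ for $1\le j\le M$, with $w_j^*=1/(2M)$. Add $N_0$ copies of the unit vector $\sum_j\phi_j$, indexed by $a$, with $w_a^*=1/(2N_0)$.

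Here $g_a=\sum_jg_j$. At a fixed depth, (10) shows that $z_a=y_a-\sum_jy_j$ satisfies

$$\dot z_a=2r\lambda(t)z_a.\tag{11}$$

The condition $z_a>0$ is equivalent to $\sum_j(w_a/w_j)^r<1$. It holds initially, because $M(4M/N_0)^{1/3}<1$. It is preserved by (11) at a fixed depth. It is also preserved when $r$ increases, because each ratio $w_a/w_j$ is then below one. Hence $z_a>0$ for all $a$ when the final depth begins.

If $\int\lambda\,dt=\infty$ at the final depth, then $y_a\ge z_a\to\infty$, and all copies vanish. Otherwise the differences $y_a-y_{a'}$ stay bounded, since they also satisfy (11). In that case, if one copy vanishes at an accumulation point, all do.

Since $N_0>k$, in both cases an accumulation point with at most $k$ nonzero cells contains no copy. It also misses at least $M/2$ of the directions $e_j$, and $\langle f,e_j\rangle\ge1/(2\sqrt M)$. Its squared error is at least $1/8>1/9$. ■

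### A.8 Proof of Theorem 4 and the corollaries

Consider round $n$. Write $u=u^{n-1}$, and assume inductively that $\|u\|_1\le1$. If $\|\Phi u\|\le\varepsilon_n$, then $u^n=0$ and (12) below is immediate. Otherwise $\varepsilon_n<\|\Phi u\|\le1$.

*The penalty exists.* Let $C$ be the set of $\rho\in\mathcal H$ with $\langle\rho,\phi_i\rangle\le1$ for all $i\in\operatorname{supp}u$. Condition (9) says that the depth-two residual at penalty $\lambda$ is the projection of $\Phi u$ onto $\lambda C$, a standard description of the lasso (Tibshirani & Taylor, 2012). This projection equals $\lambda\Pi_C(\Phi u/\lambda)$, so it is continuous in $\lambda>0$. Its squared norm is at most $2\lambda$, by comparison with the objective at $u$. For large $\lambda$ it equals $\Phi u$. Some $\lambda$ therefore gives a residual $\rho=\Phi u-\Phi\hat w$ of norm $\varepsilon_n$, and then $\hat w\neq0$.

*The norm does not grow.* Let $w\ge0$ be supported on $\operatorname{supp}\hat w$, with $\|\Phi(w-\hat w)\|\le\varepsilon_n$. Using first the equality and then the inequality in (9),

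$$\lambda\|w\|_1=\langle\rho,\Phi w\rangle=\langle\rho,\Phi u\rangle-\|\rho\|^2+\langle\rho,\Phi(w-\hat w)\rangle\le\langle\rho,\Phi u\rangle\le\lambda\|u\|_1 .$$

So (5) holds with $R=1$ for the layer restricted to $\operatorname{supp}\hat w$ and the target $\Phi\hat w$. Almost surely all phases settle, by the argument of Appendix A.5. Proposition 2 and the last display give

$$\operatorname{supp}u^n\subseteq\operatorname{supp}u,\qquad\|u^n\|_1\le\|u\|_1,\qquad\|\Phi u^n-\Phi u\|\le2\varepsilon_n,\tag{12}$$

and $u^n$ has fewer than $2k$ nonzero cells whenever $\varepsilon_n\ge14\sqrt D\,\delta_k$.

Summing (12) over the rounds gives $\|\Phi u^n-f\|\le4\varepsilon_n$. The first $n$ with $\varepsilon_n\ge14\sqrt D\,\delta_k$ has $\varepsilon_n\le\max\{\varepsilon_1,28\sqrt D\,\delta_k\}$. This proves Theorem 4.

*Corollary 1.* The lower bound is Proposition 1. For the upper bound, run one round with $D=3$ and any $\varepsilon_1>14\sqrt3\,\delta_k$. By (12) the error is at most $2\varepsilon_1$. Let $\varepsilon_1$ decrease to $14\sqrt3\,\delta_k$ and note that $28\sqrt3<49$.

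*Corollary 2.* The dictionary is compact, so with probability tending to one the sampled neurons form an $\varepsilon/4$-net of it. Their convex hull then contains a point within $\varepsilon/4$ of $f$, and Theorem 1 applies. Proposition 1 and the entropy estimate of Siegel & Xu (2024) give $\delta_k=O(k^{-(d+2s+1)/(2d)})$. The condition $200\sqrt D\,\delta_k\le\varepsilon$ therefore holds for some $k=O(\varepsilon^{-2d/(d+2s+1)})$. ■
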